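\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{\bf\large\MakeUppercase{A Squeeze Proof of the Equivalence of
Optimal Transport and Action Matching}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract.} Action Matching (AM) fits a gradient vector field to a
prescribed curve of probability distributions. Kornilov and Korotin showed
that, on the straight-line fields generated by convex functions, the AM loss
is the dual loss of quadratic Optimal Transport (OT) plus a constant. Their
proof differentiates the potential of the field in space by Legendre duality
and in time by the Envelope Theorem. This note replaces both steps with one
elementary inequality, which squeezes the potential between two paraboloids
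that touch along a trajectory. Only $\|x-z_0\|^2/(2t)$, with $z_0$ fixed, has
to be differentiated. The proof covers every convex function, smooth or not.

\section{Background and earlier proofs}
This section defines the two losses and the optimal vector fields. It then
describes the known proofs and the origin of the idea used here.

\paragraph{Action Matching (AM) \cite{am}.} Given probability distributions
$\{p_t\}_{t\in[0,1]}$ on $\R^D$, AM looks for a velocity field $\nabla s_t$
whose scalar potential $s$ minimizes
\begin{equation}\label{eq:am}
\mathcal{L}^{\{p_t\}}_{AM}(s):=\int s_0\,dp_0-\int s_1\,dp_1
+\int_0^1\!\!\int\Big[\tfrac12\|\nabla s_t\|^2+\partial_t s_t\Big]dp_t\,dt .
\end{equation}

\paragraph{Optimal Transport (OT) \cite{villani}.} For the quadratic cost, the
dual loss of a convex function $\Psi:\R^D\to\R$ is
\begin{equation}\label{eq:ot}
\mathcal{L}_{OT}(\Psi):=\int\Psi\,dp_0+\int\overline{\Psi}\,dp_1,
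\qquad
\overline{\Psi}(y):=\sup_{z\in\R^D}\big[\langle y,z\rangle-\Psi(z)\big].
\end{equation}
Both $\Psi$ and $\overline{\Psi}$ have affine minorants. Hence the loss is well
defined in $(-\infty,+\infty]$ when $p_0,p_1$ have finite second moments.

\paragraph{Optimal vector fields \cite{ofm}.} A \emph{trajectory} of $\Psi$ is
a path
\[
t\mapsto(1-t)z_0+tz_1,\qquad z_1\in\partial\Psi(z_0).
\]
The subgradient condition says that the supremum defining
$\overline{\Psi}(z_1)$ is attained at $z_0$. For differentiable $\Psi$, it
reads $z_1=\nabla\Psi(z_0)$. For $0<t<1$, the \emph{optimal vector field}
$u^\Psi_t(x):=z_1-z_0$ is the velocity of the trajectory through $(t,x)$.
There is exactly one such trajectory: the relation
$x\in(1-t)z_0+t\,\partial\Psi(z_0)$ says that $z_0$ minimizes the strongly
convex function $t\Psi(z)+\frac{1-t}{2}\|z\|^2-\langle x,z\rangle$.

\paragraph{Earlier proofs \cite{kk,ybm}.} The theorem below is due to Kornilov
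and Korotin \cite{kk}, as is the plan of showing that the bracket in
\eqref{eq:am} vanishes. They introduce
$\varphi_t=t\Psi+\frac{1-t}{2}\|\cdot\|^2$ and use the duality rule
$(\nabla\varphi_t)^{-1}=\nabla\overline{\varphi_t}$ to show that
\begin{equation}\label{eq:kk}
\frac{\|x\|^2}{2t}-\frac{\overline{\varphi_t}(x)}{t}
\end{equation}
is a potential of $u^\Psi$. A separate computation with the Envelope Theorem
gives its time derivative. Yi, Balakrishnan and Mena \cite[Lemma D.18]{ybm}
obtain the same cancellation for strongly convex $\Psi$ of class $C^2$. They
write the potential by the classical Hopf--Lax formula and also work through
$\varphi_t$.

\paragraph{Forward and backward potentials \cite{bb,cm}.} The idea of comparing
a potential propagated from $t=0$ with one propagated back from $t=1$ comes
from Fathi's weak KAM theory. For OT on compact manifolds, Bernard and Buffoni
\cite[Proposition 19]{bb} show that the two are differentiable, with equal
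differentials, along the transport curves. The comparison, and with it
inequality \eqref{eq:key} below, is also standard in metric spaces
\cite[Section 3]{cm}. We borrow this idea but use none of these results. Our
observation is that it suffices for the whole theorem: two explicit
paraboloids can serve as the potentials being compared, and the trajectories
pass through every point.

\section{The equivalence by a squeeze}
In this section, we evaluate the AM loss on the potential $s=s^\Psi$ given by
\begin{equation}\label{eq:s}
\begin{gathered}
s_0:=\Psi-\tfrac12\|\cdot\|^2,\qquad
s_1:=\tfrac12\|\cdot\|^2-\overline{\Psi},\\
s_t(x):=\inf_{z\in\R^D}\Big[s_0(z)+\frac{\|x-z\|^2}{2t}\Big],\qquad 0<t<1.
\end{gathered}
\end{equation}
This is the function $s^\Psi$ of \cite{kk} in Hopf--Lax form, since expanding
the square turns the infimum into \eqref{eq:kk}. We assume nothing about it:
its differentiability and its relation to $u^\Psi$ are part of the proof.

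\begin{theorem}
Let $\{p_t\}_{t\in[0,1]}$ be any probability distributions on $\R^D$ such that
$p_0$ and $p_1$ have finite second moments, and let $\Psi:\R^D\to\R$ be convex.
Then $s^\Psi$ is differentiable on $(0,1)\times\R^D$ with
$\nabla s^\Psi_t=u^\Psi_t$, and
\[
\mathcal{L}^{\{p_t\}}_{AM}(s^\Psi)=\mathcal{L}_{OT}(\Psi)
-\frac12\int\|x\|^2\,dp_0-\frac12\int\|x\|^2\,dp_1 .
\]
\end{theorem}

\begin{proof}
For all $z_0,z_1,x\in\R^D$ and $0<t<1$,
\begin{equation}\label{eq:key}
s_1(z_1)-s_0(z_0)\;\le\;\frac{\|z_1-z_0\|^2}{2}\;\le\;
\frac{\|x-z_0\|^2}{2t}+\frac{\|z_1-x\|^2}{2(1-t)} .
\end{equation}
The first inequality restates
$\overline{\Psi}(z_1)\ge\langle z_1,z_0\rangle-\Psi(z_0)$, and is an equality
if $z_1\in\partial\Psi(z_0)$. The second is the convexity of
$\frac12\|\cdot\|^2$ applied to
$z_1-z_0=t\,\frac{x-z_0}{t}+(1-t)\frac{z_1-x}{1-t}$, and is an equality if
$x=(1-t)z_0+tz_1$. Collecting the terms with $z_0$ on the right and taking
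their infimum gives
\begin{equation}\label{eq:squeeze}
\underbrace{s_1(z_1)-\frac{\|z_1-x\|^2}{2(1-t)}}_{=:\,B(t,x)}
\;\le\;s_t(x)\;\le\;
\underbrace{s_0(z_0)+\frac{\|x-z_0\|^2}{2t}}_{=:\,A(t,x)} .
\end{equation}

Take any point $P\in(0,1)\times\R^D$, and fix $z_0,z_1$ as the ends of the
trajectory through it. At $P$, both inequalities in \eqref{eq:key} are
equalities, so the smooth function $A-B$ attains its minimum $0$ there. Hence
$0\le A-s\le A-B=o(\|\cdot-P\|)$. Thus $s$ is differentiable at $P=(t,x)$ and
has the same derivatives as $A$:
\[
\nabla s_t(x)=\frac{x-z_0}{t}=z_1-z_0=u_t^\Psi(x),\qquad
\partial_t s_t(x)=-\frac{\|x-z_0\|^2}{2t^2}.
\]
The bracket in \eqref{eq:am} therefore vanishes at every point. The loss
reduces to $\int s_0\,dp_0-\int s_1\,dp_1$, which by \eqref{eq:ot} and
\eqref{eq:s} is the stated value.
\end{proof}

\paragraph{Remark.} The squeeze \eqref{eq:squeeze} also confirms that the end
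values in \eqref{eq:s} are the limits of $s_t$. With $z_0=x$ and
$z_1\in\partial\Psi(x)$, both bounds tend to $s_0(x)$ as $t\to0$. With $z_1=x$,
the lower bound is $s_1(x)$, while the upper bound gives
\[
\limsup_{t\to1}s_t(x)\le\inf_{z_0}\big[s_0(z_0)+\tfrac12\|x-z_0\|^2\big]=s_1(x).
\]
The choice of potential for $u^\Psi$ does not matter either. Potentials differ
by a function $c(t)$, and an absolutely continuous $c$ changes \eqref{eq:am} by
$c(0)-c(1)+\int_0^1c'(t)\,dt=0$.

\medskip
\noindent\textit{The equivalence thus rests on the definition of
$\overline{\Psi}$ and the convexity of the squared norm. It needs no theorem on
differentiating a conjugate or a maximum, no smoothness of $\Psi$, and no
densities.}

\begin{thebibliography}{9}

\bibitem{bb} P.~Bernard and B.~Buffoni. Optimal mass transportation and Mather
theory. \emph{J. Eur. Math. Soc.}, 9:85--121, 2007. Numbering as in
arXiv:math/0412299.

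\bibitem{cm} F.~Cavalletti and E.~Milman. The globalization theorem for the
Curvature-Dimension condition. \emph{Invent. Math.}, 226:1--137, 2021.
arXiv:1612.07623.

\bibitem{kk} N.~Kornilov and A.~Korotin. On the equivalence of Optimal
Transport problem and Action Matching with optimal vector fields.
arXiv:2510.27385, 2025.

\bibitem{ofm} N.~Kornilov, P.~Mokrov, A.~Gasnikov and A.~Korotin. Optimal Flow
Matching: learning straight trajectories in just one step. In \emph{NeurIPS},
2024. arXiv:2403.13117.

\bibitem{am} K.~Neklyudov, R.~Brekelmans, D.~Severo and A.~Makhzani. Action
Matching: learning stochastic dynamics from samples. In \emph{ICML}, 2023.
arXiv:2210.06662.

\bibitem{villani} C.~Villani. \emph{Topics in Optimal Transportation}. American
Mathematical Society, 2003.

\bibitem{ybm} S.~Yi, S.~Balakrishnan and G.~Mena. Minimax estimation of
velocity fields from snapshots and trajectories. arXiv:2612.36014, 2026.

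\end{thebibliography}
\end{document}
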